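\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[numbers,sort]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Hcal{\mathcal{H}}
\def\Qf{\mathfrak{Q}}
\newcommand{\picc}{\textsc{PICC}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\re}{Re}
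\DeclareMathOperator{\im}{Im}

\title{Two-sided distribution-free inference on the number of changepoints, below the detection threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $n$ independent observations whose distribution changes $K$ times. Hore and Ramdas showed that, without further restrictions, only lower confidence bounds on $K$ can be informative. We determine how well $K$ can be bounded from both sides when every segment has length at least $\Delta$ and every change has size at least $\delta$ in a bounded kernel distance. With $N=n/\Delta$, the classical condition for finding the changes is $\Delta\delta^2\gtrsim\log N$. We show that the threshold for a valid interval of length $\varepsilon k$, when $K\le k$, is
\[
\Delta\delta^2\asymp\frac{\log(e+N/k^2)}{\min\{\Delta,\ \log(e+k^2/N)\}}.
\]
For frequent changes and $\Delta\ge\log N$ this is $1/\log N$, so the changes can be counted even when none of them can be detected individually. When $\Delta\gg\log N$ and $1/\log N\ll\Delta\delta^2\ll\log N$, we also find the optimal worst-case length, $N\exp\{-(1+o(1))\delta\sqrt{\Delta\log N/2}\}$. Our intervals are valid in finite samples on any observation space. They use a statistic that is exactly unbiased for a polynomial in the jump sizes, summed over the changepoints, and that never estimates a location.
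\end{abstract}

\noindent\textbf{Keywords:} Changepoint count, distribution-free inference, upper confidence bounds, minimax optimality, polynomial approximation.

\section{Introduction}

We study two-sided confidence intervals for the number of changepoints in a data sequence. A lower bound shows that a simple model is inadequate. To conclude that a system changes rarely, or that one system changes more often than another, an upper bound is needed as well. Hore and Ramdas \cite{HR} characterized all distribution-free lower bounds and proved that every distribution-free upper bound is trivial. Their proof uses changes that are adjacent and may be arbitrarily small. This leaves open what can be learned once such changes are excluded.

The usual approach is to assume that the changes are strong enough to be found, and then to count what was found. We show that counting can be much easier than finding, and we determine by how much.

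\subsection{Problem setting}

We observe independent random variables $X_1,\ldots,X_n$ in a measurable space $\mathcal X$. There are unknown changepoints $0=\xi_0<\xi_1<\cdots<\xi_K<\xi_{K+1}=n$. The observations with indices in $(\xi_{j-1},\xi_j]$ are i.i.d.\ from an unknown law $P_j$, and $P_j\ne P_{j+1}$. This is the piecewise i.i.d.\ model of \cite{HR}.

\begin{assumption}\label{ass:spacing}
For a known integer $\Delta\ge1$, every segment has length $\xi_j-\xi_{j-1}\ge\Delta$.
\end{assumption}

This holds, for instance, when the changepoints and $n$ lie on a grid of step $\Delta$, as in the experiments of \cite{HR}. We do not assume a grid. Write $\Qf_\Delta$ for the resulting class of joint laws, and set
\[
N:=n/\Delta,\qquad \Omega:=\min\bigl\{\Delta,\sqrt{\Delta\log N}\bigr\}.
\]
Note that $K<N$.

To measure the size of a change, fix a measurable feature map $\phi:\mathcal X\to\Hcal$ into a separable real Hilbert space, with $\|\phi(x)\|\le1$ for all $x$. Put
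\[
Y_i:=\phi(X_i),\qquad d_j:=\int\phi\,dP_{j+1}-\int\phi\,dP_j,\qquad K_\delta:=\#\{j\le K:\|d_j\|\ge\delta\},
\]
where $\delta\in(0,1]$. If $\phi$ is the feature map of a kernel, then $\|d_j\|\in[0,2]$ is the maximum mean discrepancy \cite{Gretton}. The map may also be a bounded score or a pretrained embedding. Let $\Qf_{\Delta,\delta}$ consist of the laws in $\Qf_\Delta$ with $K_\delta=K$. The segment laws are otherwise arbitrary.

\subsection{The goal}

Throughout, $\alpha\in(0,1/4]$ is fixed.

\begin{definition}[Distribution-free confidence interval]
A possibly randomized interval $[\hat L,\hat U]$ is a distribution-free confidence interval (DF-CI) for $K$ if
\[
\P_P(\hat L\le K\le\hat U)\ge1-\alpha\qquad\text{for all }P\in\Qf_{\Delta,\delta}.
\]
For $k\le N$, its length $\ell(k)$ is the infimum of the numbers $\ell$ such that $\P_P(\hat U-\hat L\le\ell)\ge1-\alpha$ for all $P\in\Qf_{\Delta,\delta}$ with $K\le k$. We write $\ell^*(k)$ for the infimum of $\ell(k)$ over all DF-CIs.
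\end{definition}

We want to know when $\ell^*(k)$ is a small fraction of $k$, and how small the worst-case length $\ell^*(N)$ is. Our procedures work for every $\phi$. For the matching impossibility results we assume that the bound $\|\phi\|\le1$ is tight, in the following sense. We call $\phi$ \emph{antipodal} if $\phi(x_+)=-\phi(x_-)$ is a unit vector for some $x_+,x_-\in\mathcal X$. Binary data coded as $\pm1$ are the basic example.

\subsection{Related work}

\noindent\textbf{One-sided inference.}
Donoho \cite{Donoho} showed that many measures of complexity admit only lower confidence bounds. Lower bounds on $K$ follow from multiscale tests \cite{FMS,JW}. The conformal bound CLOCC of \cite{HR} needs only exchangeable segments, and has been extended to corrupted observations \cite{Corrupt}.

\medskip\noindent\textbf{Exact recovery of the count.}
For Gaussian mean shifts, $K$ can be recovered exactly when $\Delta\delta^2$ exceeds a multiple of $\log N$, and this order is necessary \cite{CW,FMS,VFLR}; see also \cite{WYR}. Kernel methods recover $K$ under conditions that are at least as strong \cite{GA}. These results give two-sided inference by finding every change. We know of no earlier interval of length $o(N)$ that is valid on $\Qf_{\Delta,\delta}$ when $\Delta\delta^2$ is bounded.

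\medskip\noindent\textbf{Difference-based statistics.}
The sum of squared jumps of a mean sequence can be estimated from lagged differences without locating the jumps. This idea is due to M\"uller and Stadtm\"uller \cite{MS}. Hao, Niu and Xiao \cite{HNX} give exact moment identities under a minimal spacing. Our statistic extends this from the square to polynomials of high degree.

\medskip\noindent\textbf{Counting weak effects.}
The closest results concern independent units whose boundaries are known. The number of nonzero Gaussian means is studied in \cite{CJL,Jin,BVJ}. Carpentier and Verzelen \cite{CV} found the minimax rates for testing it, and both logarithms in our threshold have counterparts there. For $N$ coins tossed $\Delta$ times each, the distribution of the biases can be learned at resolution $1/\Omega$ over a wide range of $\Delta$ \cite{TKV,VKVK}. Wu and Yang \cite{WY} obtained an error of the same exponential form as ours for the support size of a distribution.

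From this literature we take the use of Chebyshev polynomials, and of priors with matching moments \cite{LNS,CL,WY}. These methods need repeated observations of each unit. In our problem the units are the segments, which cannot be located. The new ingredients are an identity that removes this obstacle, a variance bound that is free of the dimension and sharp in the exponent, and a lower bound with the same constant.

\subsection{Our approach}

\noindent\textbf{An unbiased statistic.}
For any even polynomial $f$ with $f(0)=0$ and degree at most $\Delta/7$, we construct a statistic with expectation exactly $\sum_{j\le K}f(\|d_j\|)$. When $f$ is close to one on $[\delta,2]$, this sum is close to $K$. We call the resulting procedure the Polynomial Interval for the Changepoint Count (\picc). It has three guarantees.

\begin{enumerate}
\item \textbf{Finite-sample validity.} \picc{} is a DF-CI. Under Assumption~\ref{ass:spacing} alone, the same statistic bounds $K$ from below and $K_\delta$ from above (Theorem~\ref{thm:valid}).
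\item \textbf{Optimal threshold.} One interval attains the threshold displayed in the abstract, for all large $k$ at once. No DF-CI improves on this threshold by more than a constant factor (Theorem~\ref{thm:threshold}).
\item \textbf{Optimal length.} Below the classical threshold, $\ell^*(N)$ decays as $Ne^{-\Theta(\delta\Omega)}$. For $\Delta\gg\log N$, the constant in the exponent is $1/\sqrt2$ and \picc{} attains it (Theorem~\ref{thm:length}).
\end{enumerate}

\paragraph{Organization of the paper.}
Section~\ref{sec:needed} shows that each of our restrictions is needed. Section~\ref{sec:method} introduces \picc, and Section~\ref{sec:filter} gives the polynomials that it uses. Section~\ref{sec:opt} states the optimality results. All proofs are in the appendix.

\section{Short intervals need each of the restrictions}\label{sec:needed}

Spacing and size must both be restricted. Indeed, for large $N$, Theorem~\ref{thm:threshold}(ii) gives $\ell^*(N)\ge N/4$ if $\delta$ is small enough with $\Delta$ fixed, and also if $\Delta=1$ and $\delta$ is a small universal constant. The next result shows that i.i.d.\ segments cannot be replaced by the exchangeable segments allowed in \cite{HR}, however large $\Delta\delta^2$ is.

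\begin{proposition}\label{prop:exch}
Let $\phi$ be antipodal, let $\delta\le1/2$, and let $N$ exceed a universal constant. Suppose that an interval covers $K$ with probability at least $1-\alpha$ whenever the segments are independent and exchangeable, have length at least $\Delta$, and have means $\E Y_i$ that differ by at least $\delta$ between neighbours. Then $\ell(N)\ge N/4$.
\end{proposition}

Thus an informative upper bound must use more than invariance under permutations within segments.

\section{A polynomial interval for the changepoint count}\label{sec:method}

\subsection{Background: sums of squared jumps}

Suppose only that $\Delta\ge2$. In the spirit of \cite{MS,HNX}, consider
\[
S=\sum_{t=2}^{n-2}\ip{Y_{t+1}-Y_t}{Y_{t+2}-Y_{t-1}}.
\]
The two factors in each term are independent. The first has mean zero unless $t$ is a changepoint, and at $t=\xi_j$ both have mean $d_j$. Hence $\E S=\sum_j\|d_j\|^2$. Each term is bounded by $4$ and depends on at most six others, so $\Var S\le112n$. It follows that $(S+\sqrt{112n/\alpha})/\delta^2$ is an upper confidence bound on $K_\delta$.

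This bound is loose, since it counts a large change many times. But it shows that the second factor has to be correct only at the changepoints. Elsewhere the first factor cancels its bias.

\subsection{An unbiased statistic of high degree}

Fix an integer $h$ with $1\le h\le\Delta/7$, and put
\[
\Lambda:=\Delta/h,\qquad \kappa:=(\Delta-5h)/4 .
\]
Let $f(x)=\sum_{q\ge1}a_qx^{2q}$ be a real polynomial of degree at most $h$. Let $\mathcal T$ be the set of multiples $t$ of $h$ with $\Delta-h\le t\le n-\Delta+h$. Around each $t\in\mathcal T$ we place four consecutive sets of indices,
\[
J_t^-=(t-\Delta+h,\,t-h],\quad B_t^-=(t-h,\,t],\quad B_t^+=(t,\,t+h],\quad J_t^+=(t+h,\,t+\Delta-h].
\]
The statistic has two components.

\medskip\noindent\textbf{(1) Inner contrast:}
Let $A_t:=h^{-1}\sum_{i\in B_t^+}Y_i-h^{-1}\sum_{i\in B_t^-}Y_i$.

\medskip\noindent\textbf{(2) Outer $U$-statistic:}
Let
\begin{equation}\label{eq:H}
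H_t:=\sum_{q\ge1}a_q\operatorname{Avg}\Bigl[Z_1\prod_{l=1}^{q-1}\ip{Z_{2l}}{Z_{2l+1}}\Bigr],\qquad Z_l=Y_{i_l^+}-Y_{i_l^-}.
\end{equation}
The average runs over all tuples of distinct indices $i_1^-,\ldots,i_{2q-1}^-\in J_t^-$ and distinct indices $i_1^+,\ldots,i_{2q-1}^+\in J_t^+$.

\medskip
Our statistic is
\begin{equation}\label{eq:Khat}
\hat K_f:=\sum_{t\in\mathcal T}\ip{A_t}{H_t}.
\end{equation}
Its variance is governed by the growth of $f$ in the complex plane, through
\[
V:=\sup_{w\in\mathbb C,\,|w|\le3}|f(w)|e^{-\kappa(\im w)^2},\qquad
V_0:=\sup_{w\in\mathbb C,\,|w|\le3}|f(w)|e^{-\kappa|w|^2}\le V.
\]

\begin{theorem}[Counting without locating]\label{thm:identity}
For every $P\in\Qf_\Delta$,
\[
\E\hat K_f=\sum_{j=1}^Kf(\|d_j\|),\qquad
\Var\hat K_f\le2800\,\Lambda^6\min\{NV^2,\ NV_0^2+2KV^2\}.
\]
\end{theorem}

The bound does not involve the dimension of $\Hcal$. For fixed $\Lambda$, it scales with the number $N$ of possible segments, although there are $n-1$ possible locations.

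\subsection{\picc{} and its validity}

We call $f$ an \emph{$\eta$-filter} if $0\le f\le1$ on $[0,2]$ and $f\ge1-\eta$ on $[\delta,2]$. In this case $(1-\eta)K_\delta\le\E\hat K_f\le K$. Define
\[
s(r):=\Bigl(\frac{2800\Lambda^6}{\alpha}\min\{NV^2,NV_0^2+2rV^2\}\Bigr)^{1/2},\qquad
\bar s:=\Bigl(\frac{2800\Lambda^6NV^2}{\alpha}\Bigr)^{1/2}.
\]
Algorithm~\ref{alg:picc} retains the counts that are compatible with $\hat K_f$.

\begin{algorithm}[h]
\caption{\picc: polynomial interval for the changepoint count}\label{alg:picc}
\KwIn{data; $\phi$; $\Delta$; $\alpha$; block length $h\le\Delta/7$; an $\eta$-filter $f$ of degree at most $h$}
\KwOut{a DF-CI $[\hat L,\hat U]$}
Compute $\hat K_f$ from \eqref{eq:Khat}\;
$\mathcal C\gets\{r\in\{0,\ldots,\lfloor N\rfloor\}:(1-\eta)r-s(r)\le\hat K_f\le r+s(r)\}$\;
\Return $[\min\mathcal C,\max\mathcal C]$, or $\{0\}$ if $\mathcal C$ is empty\;
\end{algorithm}

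\begin{theorem}[Validity of \picc]\label{thm:valid}
Let $f$ be an $\eta$-filter with $\eta<1$. Then \picc{} is a DF-CI, and $\hat U-\hat L\le\eta N+2\bar s$ always. Moreover, for every $P\in\Qf_\Delta$, whatever the sizes of its changes,
\[
\P\Bigl(\hat K_f-\bar s\le K\ \text{ and }\ K_\delta\le\frac{\hat K_f+\bar s}{1-\eta}\Bigr)\ge1-\alpha .
\]
\end{theorem}

By the last statement, $\delta$ may be read as the smallest change of interest. It need not be an assumption about the data.

\section{Role of the filter}\label{sec:filter}

A good filter rises from $0$ to nearly $1$ on $[0,\delta]$ and grows slowly off the real axis. Write $T_q$ for the Chebyshev polynomial of degree $q$.

\begin{proposition}\label{prop:filters}
Let $b>3$.
\begin{itemize}
\item[(a)] \textbf{(Growth.)} If $f$ has degree at most $D$ and $|f|\le1$ on $[-b,b]$, then
\[
V^2\le\exp\Bigl\{\frac{D^2}{2\kappa(b^2-9)}\Bigr\}.
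\]
\item[(b)] \textbf{(Chebyshev filter.)} Let $D$ be even with $2\le D\le h$, and put
\[
G(x)=T_{D/2}\Bigl(\frac{b^2+\delta^2-2x^2}{b^2-\delta^2}\Bigr),\qquad f=\frac{G(0)-G}{G(0)+1}.
\]
Then $f$ satisfies the hypothesis of (a), and it is an $\eta$-filter with $\eta=2/(G(0)+1)\le4e^{-D\delta/b}$.
\item[(c)] \textbf{(Voting filter.)} For $|x|\le4$, let $G(x)$ be the probability that a sum of $h$ independent signs, each with mean $x/4$, exceeds $h\delta/8$ in absolute value. Then $f=G-G(0)$ is an $\eta$-filter with
\[
\eta=3e^{-h\delta^2/128},\qquad V\le2,\qquad V_0\le4e^{-h\delta^2/256}.
\]
\end{itemize}
\end{proposition}

Parts (a) and (b) explain the gain over detection. The degree must be a large multiple of $1/\delta$, and then $V^2=\exp\{O(1/(\Delta\delta^2))\}$. When $K$ is of order $N$, we can afford to let $V$ be a small power of $N$. So $\Delta\delta^2$ can be as small as a multiple of $1/\log N$. The voting filter serves the opposite case of few changes, where the variance must be small away from them.

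For point estimation, no value of $\delta$ is needed.

\begin{corollary}\label{cor:point}
Let $\Delta\ge7$, $N>1$ and $\gamma\in(0,1/2)$. There is a choice of $h$ and $f$, depending only on $(n,\Delta,\gamma)$, such that for every $P\in\Qf_\Delta$, with probability at least $1-\alpha$,
\[
-\sum_{j=1}^K\min\Bigl\{1,\frac{C}{\gamma\,\Omega^2\|d_j\|^2}\Bigr\}-\frac{CN^{1/2+\gamma}}{\sqrt\alpha}
\ \le\ \hat K_f-K\ \le\ \frac{CN^{1/2+\gamma}}{\sqrt\alpha}.
\]
Here $C$ is a universal constant.
\end{corollary}

In particular, $\hat K_f/K\to1$ in probability if $K\gg N^{1/2+\gamma}$ and all but $o(K)$ of the changes have size $\gg1/\Omega$.

\section{Optimality of \picc}\label{sec:opt}

\subsection{The threshold for counting}

Define
\[
\psi(k):=\frac{\log(e+N/k^2)}{\min\{\Delta,\ \log(e+k^2/N)\}}.
\]

\begin{theorem}\label{thm:threshold}
\begin{itemize}
\item[(i)] For each $\varepsilon\in(0,1)$ there are constants $C,k_0$, depending only on $(\varepsilon,\alpha)$, with the following property. For all $n,\Delta,\delta$ and $\phi$, there is a single DF-CI such that
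\[
\ell(k)\le\varepsilon k\qquad\text{for every }k\in[k_0,N]\text{ with }\Delta\delta^2\ge C\psi(k).
\]
\item[(ii)] There are universal constants $c,k_0>0$ such that, if $\phi$ is antipodal,
\[
\ell^*(k)\ge k/4\qquad\text{for every }k\in[k_0,N]\text{ with }\Delta\delta^2\le c\,\psi(k).
\]
\end{itemize}
\end{theorem}

For $k=N^\beta$ with $\beta$ fixed, the smallest size at which changes can be counted is therefore
\[
\delta\asymp
\begin{cases}
\sqrt{(\log N)/\Delta}, & 0<\beta<1/2,\\
1/\sqrt\Delta, & \beta=1/2,\\
\max\{1/\Delta,\ 1/\sqrt{\Delta\log N}\}, & 1/2<\beta\le1.
\end{cases}
\]
In the first case, counting needs the same order of signal as finding all the changes. In the last case, $\Delta\delta^2$ may tend to zero. To see how weak such changes are, compare $\Delta$ signs of mean $\delta$ with $\Delta$ fair signs. Their total variation distance is at most $\frac12(e^{\Delta\delta^2}-1)^{1/2}\to0$. An analyst who knows the position of such a segment, and all other parameters, can do essentially no better than guess whether it is present.

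\subsection{The optimal length}

\begin{theorem}\label{thm:length}
Let $\phi$ be antipodal.
\begin{itemize}
\item[(i)] There are constants $c,C,N_0>0$, depending only on $\alpha$, such that whenever $N\ge N_0$, $\delta\le1/2$ and $\Delta\delta^2\le c\log N$,
\[
cNe^{-C\delta\Omega}\le\ell^*(N)\le CNe^{-c\delta\Omega}.
\]
\item[(ii)] Along any sequence with $N\to\infty$, $\Delta/\log N\to\infty$ and $1/\log N\ll\Delta\delta^2\ll\log N$,
\[
\ell^*(N)=N\exp\Bigl\{-(1+o(1))\,\delta\sqrt{\tfrac12\Delta\log N}\Bigr\}.
\]
\end{itemize}
The upper bounds hold for every $\phi$.
\end{theorem}

The lower bounds in Theorems~\ref{thm:threshold} and~\ref{thm:length} use only binary data, with all changepoints at multiples of $\Delta$. Hence the exponent in (ii) would not improve if the analyst were given this grid and this parametric model. To first order in the exponent, unknown locations, unknown distributions and infinite dimension cost nothing.

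The same binary examples apply to any nonconstant $\phi$. If $\|\phi(x_+)-\phi(x_-)\|=2c_\phi$ and $\delta\le c_\phi/2$, one runs them with $\delta/c_\phi$ in place of $\delta$. Theorems~\ref{thm:threshold}(ii) and~\ref{thm:length}(i) then hold with constants that also depend on $c_\phi$.

\section{Discussion}

We have found the threshold for two-sided distribution-free inference on the number of changepoints, and the length of the best interval. When changes are frequent and $\Delta\ge\log N$, the threshold for $\Delta\delta^2$ is smaller than the classical one by a factor of order $\log^2N$.

These results concern statistical limits. The constant in Theorem~\ref{thm:identity} is large, and practical use would call for a data-driven variance bound. For scalar $\phi$, the statistic can be computed from elementary symmetric polynomials in $O(n\Delta)$ arithmetic operations. For a general kernel it is an explicit function of the Gram matrix, but we do not give a fast algorithm. The exact constant in the exponent when $\Delta=O(\log N)$ remains open, as does the effect of temporal dependence within segments.

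\appendix
\section{Proofs}

\subsection{Proof of results from Section~\ref{sec:method}}

Write $F(y)=\sum_qa_q\|y\|^{2q-2}y$, so that $\ip{y}{F(y)}=f(\|y\|)$. Put
\[
m=\Delta-2h=|J_t^\pm|,\qquad m'=\Delta-3h,\qquad R_0=(2\kappa)^{-1/2}.
\]
For $z_1,\ldots,z_{m'}\in\Hcal$, let $H(z_1,\ldots,z_{m'})$ be the expression \eqref{eq:H}, with $(Z_1,\ldots,Z_{2q-1})$ now running over all ordered selections of $2q-1$ of the $m'$ arguments. This function is symmetric and affine in each argument, and $H(y,\ldots,y)=F(y)$. We first bound its second moment for i.i.d.\ arguments.

\begin{lemma}\label{lem:U}
Let $Z_1,\ldots,Z_{m'}$ be bounded and i.i.d.\ with mean $\mu$, where $\|\mu\|\le2$ and $\E\|Z_1-\mu\|^2\le2$. For every unit vector $v$,
\[
\E\ip{v}{H(Z_1,\ldots,Z_{m'})}^2\le\frac{81e\,\Lambda^2V^2}{(\|\mu\|+R_0)^2}.
\]
If $\mu=0$, then $V$ can be replaced by $V_0$.
\end{lemma}

\begin{proof}
Expand $\ip{v}{F(\mu+y)}=\sum_{j=0}^{h-1}G_j(y,\ldots,y)$, where $G_j$ is a continuous symmetric $j$-linear form. Then
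\[
\ip{v}{H(Z_1,\ldots,Z_{m'})}=\sum_{j=0}^{h-1}\binom{m'}{j}^{-1}\sum_{|I|=j}G_j\bigl((Z_i-\mu)_{i\in I}\bigr),
\]
where $I$ runs over subsets of $\{1,\ldots,m'\}$. Indeed, both sides are symmetric and affine in each argument and agree on the diagonal, so they agree by polarization. Terms with different $I$ are orthogonal. Therefore
\begin{equation}\label{eq:hoeffding}
\E\ip{v}{H}^2\le\sum_{j=0}^{h-1}\binom{m'}{j}^{-1}2^j\|G_j\|^2,
\end{equation}
where $\|G_j\|$ is the supremum of $|G_j|$ over $j$-tuples of unit vectors. Banach's theorem \cite{Banach} states that, for a continuous symmetric multilinear form on a real Hilbert space, this supremum equals $\sup_{\|u\|=1}|G_j(u,\ldots,u)|$.

Fix a unit vector $u$, and put $\beta=\ip{\mu}{u}$ and $\beta'=(\|\mu\|^2-\beta^2)^{1/2}$. Then $G_j(u,\ldots,u)$ is the coefficient of $z^j$ in the polynomial
\[
z\mapsto\bigl(\ip v\mu+z\ip vu\bigr)\frac{f(w)}{w^2},\qquad w^2=(z+\beta)^2+\beta'^2 .
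\]
The sign of $w$ does not matter, since $f$ is even. Let $z$ be complex with $|z|=R\le1$. We have
\[
2(\im w)^2=|w^2|-\re w^2\le|z+\beta|^2-\re(z+\beta)^2=2(\im z)^2,
\]
so $|\im w|\le R$. Both roots of $w^2$, as a polynomial in $z$, have modulus $\|\mu\|$. Hence $\|\mu\|-R\le|w|\le\|\mu\|+R\le3$. If $|w|\ge R$ we apply the definition of $V$ at $w$. If $|w|<R$ we apply it on the circle of radius $R$ and use the maximum principle for $f(w)/w^2$. In both cases
\[
\Bigl|\frac{f(w)}{w^2}\Bigr|\le\frac{Ve^{\kappa R^2}}{\max\{R,\|\mu\|-R\}^2}\le\frac{9Ve^{\kappa R^2}}{(\|\mu\|+R)^2}.
\]
If $\mu=0$, then $|w|=R$ and the same bound holds with $V_0$. Cauchy's estimate now gives
\[
\|G_j\|\le\frac{9Ve^{\kappa R^2}}{(\|\mu\|+R)R^j}.
\]

Choose $R^2=(j+1)/(2\kappa)$. Since $j+1\le h\le2\kappa$, we have $R_0\le R\le1$. Also $\binom{m'}{j}^{-1}\le j!/(\Delta-4h)^j$. The $j$th term of \eqref{eq:hoeffding} is thus at most
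\[
\frac{81e\,V^2}{(\|\mu\|+R_0)^2}\cdot\frac{j!\,e^j}{(j+1)^j}\cdot\theta^j,\qquad
\theta=\frac{4\kappa}{\Delta-4h}\le1-\frac1\Lambda .
\]
The bound $l!\le e\,l^{l+1/2}e^{-l}$ with $l=j+1$ shows that the middle factor is at most $j+1$. Finally, $\sum_{j\ge0}(j+1)\theta^j=(1-\theta)^{-2}\le\Lambda^2$.
\end{proof}

The next lemma handles outer windows that contain a changepoint.

\begin{lemma}\label{lem:hyper}
An urn holds $m$ balls, of which a fraction $p\in(0,1)$ are red. The law of the colours in $m-h$ successive draws without replacement has density at most $\sqrt{\pi m/h}$ with respect to the law for draws with replacement.
\end{lemma}

\begin{proof}
The first law is that of the first $m-h$ of $m$ independent Bernoulli$(p)$ variables, given that all $m$ sum to $mp$. So the density is at most
\[
\frac{\max_l\P(\Bin(h,p)=l)}{\P(\Bin(m,p)=mp)}.
\]
The denominator is at least $(8mp(1-p))^{-1/2}$ \cite[Lemma~17.5.1]{CT}. For $|x|\le\pi$ we have
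\[
|1-p+pe^{ix}|^2=1-4p(1-p)\sin^2(x/2)\le e^{-4p(1-p)x^2/\pi^2}.
\]
By Fourier inversion, the numerator is at most
\[
\frac1{2\pi}\int_\R e^{-2hp(1-p)x^2/\pi^2}dx=\Bigl(\frac{\pi}{8hp(1-p)}\Bigr)^{1/2}.\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:identity}}

\emph{Expectation.} The variables $A_t$ and $H_t$ use disjoint observations, so they are independent. Direct computation gives
\[
\E A_t=\sum_{j=1}^K\Bigl(1-\frac{|t-\xi_j|}{h}\Bigr)_+d_j .
\]
At most one term is nonzero, since $\Delta\ge7h$. Let $t$ be a multiple of $h$ with $|t-\xi_j|<h$. By Assumption~\ref{ass:spacing}, $t\in\mathcal T$. Moreover $J_t^-\subseteq(\xi_j-\Delta,\xi_j]$ and $J_t^+\subseteq(\xi_j,\xi_j+\Delta]$. The vectors $Z_l$ in \eqref{eq:H} are then independent with mean $d_j$, so $\E H_t=F(d_j)$. The weights $(1-|t-\xi_j|/h)_+$ sum to one over the multiples $t$ of $h$. Hence
\[
\E\hat K_f=\sum_j\ip{d_j}{F(d_j)}=\sum_jf(\|d_j\|).
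\]

\emph{Second moment of one term.} By independence, and since $\E\|A_t-\E A_t\|^2\le2/h\le\Lambda R_0^2$,
\begin{equation}\label{eq:term}
\E\ip{A_t}{H_t}^2\le\bigl(\|\E A_t\|^2+\Lambda R_0^2\bigr)\sup_{\|v\|=1}\E\ip{v}{H_t}^2 .
\end{equation}
Independently of the data and of each other, draw ordered samples $(i_l^-)_{l\le m'}$ from $J_t^-$ and $(i_l^+)_{l\le m'}$ from $J_t^+$, without replacement. Put $Z_l=Y_{i_l^+}-Y_{i_l^-}$. Then $H_t$ is the conditional expectation of $H(Z_1,\ldots,Z_{m'})$ given the data. By Jensen's inequality,
\[
\E\ip{v}{H_t}^2\le\E\ip{v}{H(Z_1,\ldots,Z_{m'})}^2 .
\]
There are three cases.

First, suppose that all four sets around $t$ lie in one segment. Then $\E A_t=0$, and the $Z_l$ are i.i.d.\ with mean zero. By Lemma~\ref{lem:U}, \eqref{eq:term} is at most $81e\Lambda^3V_0^2$.

Second, suppose that $|t-\xi_j|<h$ for some $j$. Then $\|\E A_t\|\le\|d_j\|$, and the $Z_l$ are i.i.d.\ with mean $d_j$. By Lemma~\ref{lem:U}, \eqref{eq:term} is at most $81e\Lambda^3V^2$.

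In the remaining case, $\E A_t=0$, and each of $J_t^\pm$ meets at most two segments. Colour each sampled index by its segment. Given the colours, the sampled observations are independent with the corresponding segment laws. By Lemma~\ref{lem:hyper}, making the colours i.i.d.\ on each side costs a factor of at most $\pi\Lambda$ in the expectation of any nonnegative function. After this replacement the $Z_l$ are i.i.d. Each is a difference of two independent vectors in the unit ball, so Lemma~\ref{lem:U} applies. Thus \eqref{eq:term} is at most $81e\pi\Lambda^4V^2$.

Since $81e\pi<700$, we have $\E\ip{A_t}{H_t}^2\le700\Lambda^4V^2$ in all cases, and $V_0$ may replace $V$ in the first case.

\emph{Summation.} Terms with $|t-t'|\ge2\Delta-2h$ are independent. Each term therefore depends on at most $4\Lambda$ terms, itself included, and
\[
\Var\hat K_f\le4\Lambda\sum_{t\in\mathcal T}\E\ip{A_t}{H_t}^2 .
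\]
We have $|\mathcal T|\le\Lambda N$. Outside the first case, $|t-\xi_j|<\Delta-h$ for some $j$, which holds for at most $2\Lambda K$ values of $t$. Both variance bounds follow. \hfill$\square$

\subsubsection{Proof of Theorem~\ref{thm:valid}}

By Theorem~\ref{thm:identity} and Chebyshev's inequality, for every $P\in\Qf_\Delta$,
\[
(1-\eta)K_\delta-s(K)\le\hat K_f\le K+s(K)
\]
with probability at least $1-\alpha$. If $K_\delta=K$, this says that $K\in\mathcal C$. The last claim follows from $s(K)\le\bar s$. For the length, note that $\mathcal C\subseteq[\hat K_f-\bar s,\ \hat K_f+\bar s+\eta N]$. \hfill$\square$

\subsection{Proof of results from Section~\ref{sec:filter}}

We record two elementary facts. Every $z\in\mathbb C$ can be written as $\cos(\theta+i\tau)$ with $\theta$ real and $\tau\ge0$. Then
\[
\varrho(z):=\tfrac12(|1+z|+|1-z|)=\cosh\tau .
\]
Since $|\im z|=|\sin\theta|\sinh\tau$ and $|\cos\theta|\le|\re z|$,
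\begin{equation}\label{eq:ellipse}
\tau\le\sinh\tau\le\frac{|\im z|}{\sqrt{1-(\re z)^2}}\qquad\text{if }|\re z|<1.
\end{equation}
Next, for $\sigma\in\{\pm1\}^l$, let $g_\sigma(z)=2^{-l}\prod_{i=1}^l(1+\sigma_iz)$. For $z\in[-1,1]$ this is the probability of $\sigma$ under independent signs of mean $z$. For complex $z$, put $x(z)=\re z/\varrho(z)^2$. Then $|1\pm z|=\varrho(z)(1\pm x(z))$, and so
\begin{equation}\label{eq:modulus}
|g_\sigma(z)|=\varrho(z)^l\,g_\sigma(x(z)),\qquad |x(z)|\le\min\{1,|\re z|\}.
\end{equation}

\subsubsection{Proof of Proposition~\ref{prop:filters}}

(a) The maximum principle on the unit disc, applied to the polynomial $\zeta^Df(b(\zeta+\zeta^{-1})/2)$, gives Bernstein's inequality $|f(b\cos(\theta+i\tau))|\le e^{D\tau}$. Put $\omega=D/\sqrt{b^2-9}$. For $|w|\le3$, \eqref{eq:ellipse} gives
\[
|f(w)|\le e^{\omega|\im w|}\le e^{\omega^2/(4\kappa)}e^{\kappa(\im w)^2}.
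\]

(b) The polynomial $G$ is even and has degree $D$. It decreases from $G(0)$ to $1$ on $[0,\delta]$, and $|G|\le1$ on $[\delta,b]$. So $0\le f\le1$ on $[-b,b]$, and $f\ge1-2/(G(0)+1)$ on $[\delta,b]$. Finally, $G(0)=\cosh(D\artanh(\delta/b))\ge\frac12e^{D\delta/b}$.

(c) Here $G(w)=\sum_\sigma g_\sigma(w/4)$, summed over $\sigma\in\{\pm1\}^h$ with $|\sum_i\sigma_i|>h\delta/8$. This is an even polynomial of degree at most $h$. For signs of mean $z\in[0,1)$, the likelihood of the value $l$ of $|\sum_i\sigma_i|$, relative to fair signs, is proportional to $\cosh(l\artanh z)$. This family has monotone likelihood ratio. Hence $G$ is nondecreasing on $[0,4]$, and $0\le f\le1$ there. Hoeffding's inequality gives
\[
G(x)\le2e^{-h(\delta/2-x)_+^2/32}\quad(0\le x\le4),\qquad
1-G(x)\le e^{-h\delta^2/128}\quad(\delta\le x\le4).
\]
This yields the stated $\eta$.

For $|w|\le3$, \eqref{eq:ellipse} gives $\varrho(w/4)^2\le1+(\im w)^2/7$. By \eqref{eq:modulus},
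\[
|G(w)|\le e^{h(\im w)^2/14}\,G(|\re w|).
\]
Since $\kappa\ge h/2$, we get $V\le2$. Since $(\delta/2-x)_+^2+x^2\ge\delta^2/8$ for $x\ge0$, we also get $|G(w)|\le2e^{-h\delta^2/256}e^{\kappa|w|^2}$. Applying this at $w$ and at $0$ bounds $V_0$. \hfill$\square$

\subsubsection{Proof of Corollary~\ref{cor:point}}

Take $h=\lfloor\Delta/7\rfloor$, so that $\Lambda\le14$ and $\kappa\ge\Delta/14$. Put $D=\min\{h,8\sqrt{\gamma\kappa\log N}\}\ge\sqrt\gamma\,\Omega/14$. Let $q$ be the largest odd integer with $2q-2\le D$. Then $q\ge\max\{1,D/2-1\}\ge D/4$. Define
\[
f(x)=1-\Bigl(\frac{T_q(x/5)}{qx/5}\Bigr)^2 .
\]
This is an even polynomial of degree at most $2q-2$. Because $T_q(\sin\theta)=\pm\sin q\theta$, we have $f(0)=0$ and $0\le1-f(x)\le\min\{1,25/(qx)^2\}$ on $[-5,5]$. Proposition~\ref{prop:filters}(a) with $b=5$ gives $V^2\le N^{2\gamma}$. Now apply Theorem~\ref{thm:identity} and Chebyshev's inequality. \hfill$\square$

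\subsection{Proof of the upper bounds in Section~\ref{sec:opt}}

\subsubsection{Proof of Theorem~\ref{thm:threshold}(i)}

Since $\psi(k)\ge1/\Delta$, the condition $\Delta\delta^2\ge C\psi(k)$ implies $\Delta\ge\Delta\delta\ge\sqrt C$. If $\Delta\delta<\sqrt C$ there is nothing to prove, and we return $[0,N]$. Otherwise, taking $C\ge56^2$, we have $\Delta\ge56$. Let $h=\lfloor\Delta/7\rfloor\ge\Delta/8$, so that $\Lambda\le8$ and $\kappa\ge\Delta/14$. Put $\eta=\varepsilon/10$ and $A=2800\cdot8^6/\alpha$.

We shall choose an $\eta$-filter, not depending on $k$, such that for every $k$ as in the statement,
\begin{equation}\label{eq:linear}
s(r)\le\eta(k+r)\qquad\text{for all }r\ge0 .
\end{equation}
This suffices. Suppose that $K\le k$ and $K\in\mathcal C$; the latter has probability at least $1-\alpha$. Then $\hat L\le k$, and
\[
(1-2\eta)\hat U-\eta k\le\hat K_f\le(1+\eta)\hat L+\eta k .
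\]
Hence $(1-2\eta)(\hat U-\hat L)\le5\eta k$, and $\hat U-\hat L\le\varepsilon k$.

We fix a large constant $C_1=C_1(\varepsilon,\alpha)$ in the first case below, and then take $C$ large.

\emph{Case 1: $\Delta\delta^2\ge C_1$.} Use the voting filter, which is an $\eta$-filter if $C_1$ is large. We claim that
\[
ANV_0^2\le16AN e^{-\Delta\delta^2/1024}\le\eta^2k^2/4 .
\]
If $k^2\ge N$, this holds for large $C_1$. If $k^2<N$, then $\psi(k)\ge\frac12\log(N/k^2)$, so $\Delta\delta^2\ge C_1/2+(C/4)\log(N/k^2)$. The claim then holds for large $C_1$ and $C\ge4096$. Consequently
\[
s(r)\le\eta k/2+\sqrt{8Ar}\le\eta k/2+\eta r+2A/\eta .
\]
This gives \eqref{eq:linear} for $k\ge k_0:=4A/\eta^2$.

\emph{Case 2: $\Delta\delta^2<C_1$.} Use the Chebyshev filter with $b=5$, where $D$ is the smallest even integer that is at least $(5/\delta)\log(4/\eta)$. Then $D\le C_2/\delta$ for some $C_2=C_2(\varepsilon)$. So $D\le C_2\Delta/\sqrt C\le h$ for large $C$, and $f$ is an $\eta$-filter.

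Put $\lambda=\log(e+k^2/N)$. Since $\psi(k)\ge1/\lambda$, we have $C/\lambda\le\Delta\delta^2<C_1$. For $C\ge C_2^2$,
\[
V^2\le e^{D^2/(32\kappa)}\le e^{C_2^2/(2\Delta\delta^2)}\le e^{\lambda/2}.
\]
Also $\lambda>C/C_1$, so for large $C$ we have $k^2/N=e^\lambda-e\ge e^\lambda/2$. Therefore
\[
s(r)^2\le ANV^2\le2Ak^2e^{-C/(2C_1)}\le\eta^2k^2
\]
once $C$ is large. This gives \eqref{eq:linear}. \hfill$\square$

\subsubsection{Proof of the upper bounds in Theorem~\ref{thm:length}}

With the Chebyshev filter, Theorem~\ref{thm:valid} and Proposition~\ref{prop:filters} give
\begin{equation}\label{eq:upper}
\ell^*(N)\le4Ne^{-D\delta/b}+2\Bigl(\frac{2800\Lambda^6N}{\alpha}\Bigr)^{1/2}\exp\Bigl\{\frac{D^2}{4\kappa(b^2-9)}\Bigr\}.
\end{equation}

(i) If $\Delta<56$, then $\delta\Omega$ is bounded and the interval $[0,N]$ suffices. Otherwise take $h=\lfloor\Delta/7\rfloor$ and $b=5$. Let $D$ be the largest even integer not exceeding $\min\{h,4\sqrt{\kappa\log N}\}$. Then $D$ is at least a constant multiple of $\Omega$, and the second term in \eqref{eq:upper} is $O(N^{3/4})$. For $c\le1$ we have $\delta\Omega\le\sqrt{\Delta\delta^2\log N}\le\log N$, so $N^{3/4}\le Ne^{-\delta\Omega/4}$.

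(ii) Here $\Omega=\sqrt{\Delta\log N}$ eventually, $\delta\Omega\to\infty$, and $\delta\Omega=o(\log N)$. Fix $\gamma\in(0,1/7)$ and $b>3$, and take $h=\lfloor\gamma\Delta\rfloor$. Then $\Lambda$ is bounded and $\kappa\ge(1-5\gamma)\Delta/4$. Let $D$ be the largest even integer with
\[
D^2\le2\kappa(b^2-9)(1-\gamma)\log N .
\]
We have $D\to\infty$ and $D=o(\Delta)$, so eventually $D\le h$. The second term in \eqref{eq:upper} is $O(N^{1-\gamma/2})$, while the first is $N^{1-o(1)}$. Hence
\[
\liminf\frac{\log(N/\ell^*(N))}{\delta\Omega}\ge\liminf\frac{D}{b\,\Omega}\ge\sqrt{\frac{(1-9/b^2)(1-\gamma)(1-5\gamma)}{2}} .
\]
Let $\gamma\to0$ and $b\to\infty$. \hfill$\square$

\subsection{Proof of the lower bounds}

In this part all observations lie in $\{x_+,x_-\}$, and we identify them with signs. A change from mean $x$ to mean $x'$ has size $|x-x'|$. We use two standard tools, with proofs for completeness.

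\begin{lemma}\label{lem:two}
Let $\pi_0$ be a prior on $\Qf_{\Delta,\delta}$. Let $\pi_1$ be a prior on laws under which a given DF-CI has coverage at least $1-\alpha$. Write $k_i$ for the mean of $K$ under $\pi_i$. Suppose that $K$ has variance at most $v^2$ under both priors, that $k_0+5v\le k$, and that the two marginal laws of the data are within $1/10$ in total variation. Then $\ell(k)\ge k_1-k_0-10v$.
\end{lemma}

\begin{proof}
Suppose not, and let $E=\{\hat U<k_1-5v\}$. If $K\le k_0+5v$, the coverage and length guarantees give $\P(E)\ge1-2\alpha\ge1/2$. If $K\ge k_1-5v$, coverage gives $\P(E)\le1/4$. By Chebyshev's inequality, the two marginal probabilities of $E$ differ by at least $1/4-2/25>1/10$, a contradiction.
\end{proof}

In our examples the data consist of $M$ independent cells, together with observations whose law is the same under both priors. Let $\chi^2$ be the chi-squared divergence of the marginal law of one cell under $\pi_1$ from that under $\pi_0$. The total variation distance is at most $\frac12(e^{M\chi^2}-1)^{1/2}$, so it suffices to check that $M\chi^2\le1/100$.

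\begin{lemma}\label{lem:moments}
Let $0<a<b$, let $D\ge2$ be even, and put $\Gamma=\cosh(D\artanh(a/b))$. There are probability measures $\nu_0,\nu_1$ on $\{0\}\cup\{x:a\le|x|\le b\}$ with the same moments up to order $D$, such that $\nu_1(\{0\})=0$ and $\nu_0(\{0\})=2/(\Gamma+1)$.
\end{lemma}

\begin{proof}
Let $q=D/2$ and $G(y)=T_q((b^2+a^2-2y)/(b^2-a^2))$, so that $G(0)=\Gamma$. There are points $y_0<\cdots<y_q$ in $[a^2,b^2]$ with $G(y_i)=(-1)^i$. By Lagrange interpolation, there are numbers $c_i$ of sign $(-1)^i$ such that $p(0)=\sum_ic_ip(y_i)$ for every polynomial $p$ of degree at most $q$. Taking $p=1$ and $p=G$ gives $\sum_ic_i=1$ and $\sum_i|c_i|=\Gamma$.

For even $i$, let $\nu_1$ put mass $c_i/(\Gamma+1)$ at each of $\pm\sqrt{y_i}$. For odd $i$, let $\nu_0$ put mass $|c_i|/(\Gamma+1)$ at each of $\pm\sqrt{y_i}$, and let it put mass $2/(\Gamma+1)$ at zero. Both are symmetric probability measures. Their even moments up to order $D$ agree by the interpolation formula.
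\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:threshold}(ii) and of the lower bound in Theorem~\ref{thm:length}(i)}

Let $100\le k\le N$. Put $M=\lfloor N/3\rfloor\ge5N/16$ and $p=k/(4M)\le4/5$. The sequence starts with $M$ cells. Each cell consists of $\Delta$ fair signs followed by $\Delta$ signs of mean $x$. The remaining observations, at least $\Delta$ in number, are fair signs.

Let $\nu_0,\nu_1$ be probability measures on $\{0\}\cup\{x:\delta\le|x|\le1\}$. Under $\pi_i$, independently in each cell, $x$ is drawn from $\nu_i$ with probability $p$ and is zero otherwise. Both priors are supported on $\Qf_{\Delta,\delta}$. The count $K$ is twice the number of cells with $x\ne0$. It has mean $(k/2)\,\nu_i(x\ne0)$ and variance at most $k$. Note that $k/2+5\sqrt k\le k$.

The marginal probability of the second half $\sigma$ of a cell is at least $(1-p)g_\sigma(0)$. Also $\sum_\sigma g_\sigma(x)g_\sigma(x')/g_\sigma(0)=(1+xx')^\Delta$, and $Mp^2/(1-p)\le k^2/N$. Therefore
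\begin{equation}\label{eq:chi}
M\chi^2\le\frac{k^2}{N}\sum_{j=1}^\Delta\binom\Delta j\Bigl(\int x^j\,d(\nu_1-\nu_0)\Bigr)^2 .
\end{equation}

\emph{Case 1: $k^2\le N$.} Let $\nu_0$ and $\nu_1$ be the point masses at $0$ and $\delta$. The hypothesis gives $\Delta\delta^2\le c\log(e+N/k^2)$. Since $y^c-1\le c(y-1)$ for $c\le1$, the right side of \eqref{eq:chi} is at most
\[
\frac{k^2}{N}\bigl(e^{\Delta\delta^2}-1\bigr)\le\frac{ck^2}{N}\Bigl(e-1+\frac N{k^2}\Bigr)\le ce .
\]
For small $c$ and large $k$, Lemma~\ref{lem:two} gives $\ell^*(k)\ge k/2-10\sqrt k\ge k/4$.

\emph{Case 2: $k^2>N$.} Put
\[
\lambda=\log(e+k^2/N),\qquad\lambda'=\min\{\lambda,\Delta\}\ge1,\qquad b=\sqrt{\lambda'/\Delta},\qquad D=2\lceil6\lambda'\rceil\le14\lambda'.
\]
Suppose that $\delta\le b/2$, and take $\nu_0,\nu_1$ from Lemma~\ref{lem:moments} with $a=\delta$. If $\lambda'=\Delta$, then $D\ge\Delta$ and the sum in \eqref{eq:chi} vanishes. Otherwise
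\[
M\chi^2\le4e^\lambda\sum_{j>D}\frac{\lambda^j}{j!}\le4e^{\lambda-D+e\lambda}\le4e^{-8}<\frac1{100}.
\]
Since $\artanh y\le1.1y$ on $[0,1/2]$, we have $\Gamma\le\cosh(16\delta\sqrt{\Delta\lambda'})$. By Lemma~\ref{lem:two},
\begin{equation}\label{eq:lower}
\ell^*(k)\ge\frac{k}{1+\cosh(16\,\delta\sqrt{\Delta\lambda'})}-10\sqrt k\qquad\text{if }\delta\le\tfrac12\sqrt{\lambda'/\Delta}.
\end{equation}
The hypothesis $\Delta\delta^2\le c\psi(k)$ gives $\Delta\delta^2\lambda'\le2c$. For small $c$, the condition in \eqref{eq:lower} then holds and the hyperbolic cosine is at most $2$. Thus $\ell^*(k)\ge k/3-10\sqrt k\ge k/4$ for large $k$. This proves Theorem~\ref{thm:threshold}(ii).

For Theorem~\ref{thm:length}(i), apply \eqref{eq:lower} with $k=N$. Its condition holds when $\delta\le1/2$ and $\Delta\delta^2\le\frac14\log N$. Also $\sqrt{\Delta\lambda'}\le2\Omega$, so
\[
\ell^*(N)\ge\tfrac12Ne^{-32\delta\Omega}-10\sqrt N .
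\]
For small $c$ we have $32\delta\Omega\le32\sqrt c\log N\le\frac14\log N$. So $\ell^*(N)\ge\frac14Ne^{-32\delta\Omega}$ for large $N$. \hfill$\square$

\subsubsection{Proof of the lower bound in Theorem~\ref{thm:length}(ii)}

To obtain the sharp constant we alter the construction in two ways. We let the means on both sides of a change move, and we add to both priors a common component that dominates their difference.

Fix $\tau\in(0,1)$, and put
\[
a=\frac\delta2,\qquad y=\sqrt{\frac{\log N}{2\Delta}},\qquad b=\frac{y}{\sinh\tau}.
\]
Let $D$ be the smallest even integer with $D\tau\ge(1+\tau)\log N$. The hypotheses give $b\to0$, $a/b\to0$ and $\delta\to0$. Take $\nu_0,\nu_1$ from Lemma~\ref{lem:moments}. Then
\begin{equation}\label{eq:Gamma}
\log\Gamma\le(1+o(1))\frac{Da}{b}=(1+o(1))(1+\tau)\frac{\sinh\tau}{\tau}\cdot\frac{\delta\Omega}{\sqrt2}=o(\log N).
\end{equation}

\emph{The common component.} For $\sigma\in\{\pm1\}^{2\Delta}$, expand $g_\sigma(bx)=\sum_jc_{\sigma,j}T_j(x)$. For $j\ge1$,
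\[
c_{\sigma,j}=\frac1\pi\int_0^{2\pi}g_\sigma(b\cos\theta)e^{ij\theta}\,d\theta .
\]
The integrand is entire and periodic, so we may replace $\theta$ by $\theta+i\tau$. This gives
\[
|c_{\sigma,j}|\le2e^{-j\tau}\,\frac1{2\pi}\int_0^{2\pi}|g_\sigma(z_\theta)|\,d\theta,\qquad z_\theta=b\cos(\theta+i\tau).
\]
The points $z_\theta$ lie on the ellipse with semi-axes $\sqrt{b^2+y^2}$ and $y$. Since $b\le1$, they lie within the ellipse with foci $\pm1$ and semi-minor axis $y$. Hence
\[
\varrho(z_\theta)^{2\Delta}\le(1+y^2)^\Delta\le\sqrt N .
\]
By \eqref{eq:modulus}, $|g_\sigma(z_\theta)|\le\sqrt N\,g_\sigma(x(z_\theta))$, where $|x(z_\theta)|\le b\cosh\tau$.

Means $x$ with $0<|x|<a$ would produce changes that are too small, so we remove them. The formula $g_\sigma(x)=2^{-2\Delta}(1-x^2)^\Delta\exp(\sum_i\sigma_i\artanh x)$ shows that
\[
g_\sigma(x)\le(1-a^2)^{-\Delta}\bigl(g_\sigma(a)+g_\sigma(-a)\bigr)\qquad\text{for }|x|<a .
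\]
Let $\nu_*$ be the law of $x(z_\theta)$ for uniform $\theta$, with its mass on $(-a,a)$ moved in equal parts to $\pm a$. This law does not depend on $\sigma$, and
\[
|c_{\sigma,j}|\le4e^{-j\tau}\sqrt N\,(1-a^2)^{-\Delta}\int g_\sigma\,d\nu_* .
\]
The measures $\nu_0,\nu_1$ have the same moments up to order $D$, and $|T_j|\le1$ on $[-1,1]$. So for every $\sigma$,
\begin{equation}\label{eq:dominate}
\Bigl|\int g_\sigma\,d(\nu_1-\nu_0)\Bigr|\le2\sum_{j>D}|c_{\sigma,j}|\le\epsilon_N\int g_\sigma\,d\nu_*,\qquad
\epsilon_N:=\frac{8e^{-D\tau}\sqrt N}{(e^\tau-1)(1-a^2)^{\Delta}} .
\end{equation}
Since $\Delta\delta^2=o(\log N)$, we have $\epsilon_N\le N^{-1/2-\tau+o(1)}$.

\emph{The priors.} The sequence starts with $M=\lfloor N/4\rfloor$ cells. Each consists of three blocks of $\Delta$ signs, with means $1$, $-x$ and $x$ in this order. The remaining observations, at least $\Delta$ in number, have mean $1$. Under $\pi_i$, the values $x$ are drawn independently from $(\nu_i+\nu_*)/2$.

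The changes have sizes $1+x$, $1-x$ and, if $x\ne0$, $2|x|\ge\delta$. Since $|x|\le b\cosh\tau\to0$ and $\delta\to0$, both priors are eventually supported on $\Qf_{\Delta,\delta}$. The count $K$ equals $2M$ plus the number of cells with $x\ne0$. Thus $K\le3N/4$, its variance is at most $M$, and its mean under $\pi_1$ exceeds its mean under $\pi_0$ by $M/(\Gamma+1)$.

After flipping the signs in its second block, the random part of a cell consists of $2\Delta$ independent signs of mean $x$. By \eqref{eq:dominate}, the ratio of its two marginal laws lies in $[1-\epsilon_N,1+\epsilon_N]$. Hence $M\chi^2\le N\epsilon_N^2\to0$, and Lemma~\ref{lem:two} gives
\[
\ell^*(N)\ge\frac{M}{\Gamma+1}-10\sqrt M .
\]
By \eqref{eq:Gamma}, $\Gamma=N^{o(1)}$, so $\log(N/\ell^*(N))\le\log\Gamma+O(1)$. Since $\delta\Omega\to\infty$,
\[
\limsup\frac{\log(N/\ell^*(N))}{\delta\Omega}\le\frac{(1+\tau)\sinh\tau}{\sqrt2\,\tau}.
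\]
Letting $\tau\to0$ completes the proof. \hfill$\square$

\subsubsection{Proof of Proposition~\ref{prop:exch}}

Use $M=\lfloor N/3\rfloor$ cells of length $2\Delta$, followed by fair signs. The first half of each cell consists of fair signs. Independently across cells, the second half is identically $+1$ with probability $\delta$, and consists of fair signs otherwise.

Each second half is an exchangeable segment of mean $\delta$. So this law belongs to the class in the statement, with $K=2M$. Let $\pi_1$ be the point mass at this law. The same law is the marginal of a prior $\pi_0$ on $\Qf_{\Delta,\delta}$ under which $K/2\sim\Bin(M,\delta)$. Lemma~\ref{lem:two}, with $v=\sqrt M$, gives
\[
\ell(N)\ge2M(1-\delta)-10\sqrt M\ge N/4
\]
for large $N$. \hfill$\square$

\end{document}
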